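# THE PRICE OF ORBIT REPRESENTATIVES IN PAC LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine what is lost in PAC learning when an invariant Lipschitz model is replaced by an unconstrained one applied to orbit representatives. Suppose first that the representatives may be fitted to the data domain. Then, for any compact group of isometries, a single choice matches the invariant sample complexity at every accuracy, with errors larger by a factor of 8. This constant is exact: below 8, no function of the invariant sample complexity suffices. If instead the representatives are fixed in advance, the price is exponential. In dimension $d$, tolerating errors larger by a large constant $c$ costs a factor of $\exp(\Theta(d/c))$ in examples. The upper bound holds for every compact group and the lower bound for every way of ordering point clouds. For product actions, the exponential cost disappears precisely when representatives can be chosen in a $c$-Lipschitz way.

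## 1 INTRODUCTION

A known symmetry can be built into a model, or it can be removed from the data. In the second approach, called canonicalisation, each input is replaced by a representative of its orbit and passed to a model that knows nothing about the group. Sorting a point cloud and rotating a molecule into a standard pose are examples. This works with any architecture, so one would like to know whether it also delivers the statistical benefit of invariance.

Elesedy (2022) showed that learning with invariant or equivariant hypotheses reduces to learning on a set of orbit representatives, and proposed the covering numbers of that set as a measure of the benefit. These numbers depend on the choice of representatives. Sverdlov et al. (2026) showed that they are at least those of the orbit space, with equality when the choice is isometric. However, many important actions do not even admit a continuous choice (Dym et al., 2024). This leaves open how good the best representatives are.

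We answer this with matching upper and lower bounds. The answer depends on whether the representatives are chosen after the data domain is known or before. In the first case the lack of continuity costs a universal constant, and in the second it can cost exponentially many examples.

**Contributions** Section 2 contains the setup. Proposition 3.1 identifies sample complexity with a packing number at an exact scale. Our first main result, Theorems 4.1 and 4.2, is that fitted representatives cost exactly a factor of 8 in accuracy. Our second, Theorems 5.2 and 5.3, is the optimal trade-off between accuracy and sample size for fixed representatives. Theorem 5.4 characterises the product actions that avoid an exponential cost. Theorem 6.3 shows that the cost is paid by a standard algorithm on invariant targets: however point clouds are ordered, the nearest neighbour rule needs exponentially many examples for tasks that its invariant version learns from a handful. The proofs are in the appendix.

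## 2 PRELIMINARIES

**Notation and Technicalities** The input space $(\mathcal X,\rho)$ is a compact metric space, on which a compact metrisable group $\mathcal G$ acts continuously by isometries. The orbit distance $\rho_{\mathcal G}(x,x')=\min_g\rho(gx,x')$ is a pseudo-metric on $\mathcal X$ and a metric on $\mathcal X/\mathcal G$. An $r$-packing is a set whose pairwise distances exceed $r$, and $\mathtt{Pack}(A,\rho,r)$ is the largest size of an $r$-packing in $A$. Balls are closed. Implicit constants are universal unless we say otherwise. By *point clouds* we mean matrices in $\mathbb R^{k\times M}$, with $S_M$ permuting the columns. The max norm is the largest absolute entry.

**PAC Learning** We use the loss $\ell_\gamma(y,y')=\mathbb 1\{|y-y'|>\gamma\}$ and call $\gamma>0$ the accuracy. Let $\mathcal H$ be a class of real functions, let $A\subseteq\mathcal X$ be a non-empty Borel set, and let $0<\epsilon\le1/8$ and $0<\delta\le1/100$. The sample complexity of $\mathcal H$ on $A$ is the least $m\ge1$ for which some algorithm does the following. For every distribution on $A$ and every target $f\in\mathcal H$, given $n\geq m$ i.i.d. examples $(X_i,f(X_i))$, it returns with probability at least $1-\delta$ a predictor of $\ell_\gamma$-risk at most $\epsilon$. The predictor need not lie in $\mathcal H$.

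**Invariance and Equivariance** Invariance of $f$ means $f(gx)=f(x)$ and equivariance means $f(gx)=gf(x)$, for all $g$ and $x$. The *invariant class* $\mathcal H_{\mathcal G}$ consists of the invariant 1-Lipschitz functions $\mathcal X\to\mathbb R$. These are the group averages of 1-Lipschitz functions, and also the functions that are 1-Lipschitz for $\rho_{\mathcal G}$. We write $m_{\mathcal G}(A,\gamma)$ for its sample complexity.

### 2.1 Orbit Representatives

**Definition 2.1** (Cross-section)**.** A *projection* is an invariant Borel map $\pi:\mathcal X\to\mathcal X$ with $\pi(x)\in\mathcal Gx$ for all $x$. Its *cross-section* is the Borel set $\mathcal X_\pi=\{x:\pi(x)=x\}$.

Put $\rho_\pi(x,x')=\rho(\pi(x),\pi(x'))$, so that $\rho_\pi\ge\rho_{\mathcal G}$. The *canonicalised class* is
$$\mathcal H_\pi=\{h\circ\pi:\ h:\mathcal X\to\mathbb R\text{ is 1-Lipschitz}\}.$$
By Lipschitz extension, it consists of the functions that are 1-Lipschitz for $\rho_\pi$. It contains $\mathcal H_{\mathcal G}$, so its sample complexity $m_\pi(A,\gamma)$ is at least $m_{\mathcal G}(A,\gamma)$. We ask how far this inequality can be reversed.

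## 3 LEARNING WITH INVARIANT AND CANONICALISED MODELS

To obtain a sharp constant we must pass from geometry to learning without losing a factor in the scale.

**Proposition 3.1.** Let $*\in\{\mathcal G,\pi\}$. If $A$ has $\rho_*$-diameter at most $\gamma$, then $m_*(A,\gamma)=1$. Otherwise
$$m_*(A,\gamma)=\Theta\left(\frac{\mathtt{Pack}(A,\rho_*,2\gamma)+\log(1/\delta)}{\epsilon}\right).$$

Packing numbers also control equivariant learning. Choose $g_x\in\mathcal G$ measurably with $x=g_x\pi(x)$. The *canonicalised nearest neighbour rule* predicts $g_xg_{X_i}^{-1}Y_i$ at $x$, where $X_i$ is a $\rho_\pi$-nearest training input.

**Proposition 3.2.** Let $\mathcal G$ act continuously by isometries on a separable metric space $\mathcal Y$, and let the target $f:\mathcal X\to\mathcal Y$ be equivariant and 1-Lipschitz. For any distribution on $A$, the rule above needs $O((\mathtt{Pack}(A,\rho_\pi,\gamma)+\log(1/\delta))/\epsilon)$ examples to be, with probability $1-\delta$, within $\gamma$ of $f$ outside a set of mass $\epsilon$.

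Each upper bound below therefore applies to all output representations at once.

## 4 LEARNING WITH FITTED REPRESENTATIVES

In this section $\mathcal X$ is the data domain, and the cross-section may depend on it. The cross-section may not depend on the distribution, the target, the accuracy or the sample size.

**Theorem 4.1.** There is a projection $\pi$ such that, for all $r>0$,
$$\mathtt{Pack}(\mathcal X,\rho_\pi,8r)\le\mathtt{Pack}(\mathcal X,\rho_{\mathcal G},r).$$

Nothing here depends on the dimension, the size of the group or the stabilisers. The proof also shows that the $8r$-covering number of $\mathcal X_\pi$ is at most the $r$-covering number of $\mathcal X/\mathcal G$, which is a general converse to the inequality of Sverdlov et al. (2026).

The construction aligns each point of a fine net to a coarser net. No other construction has a better constant, even if the packing number may grow by an arbitrary function.

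**Theorem 4.2.** For every $0<c<8$ and every $\Phi:\mathbb N\to\mathbb N$ there is an action on a finite space $\mathcal X$ such that each projection $\pi$ satisfies, for some $r>0$,
$$\mathtt{Pack}(\mathcal X,\rho_\pi,cr)>\Phi\big(\mathtt{Pack}(\mathcal X,\rho_{\mathcal G},r)\big).$$
One may take $\mathcal X$ to be a set of point clouds with the max norm, or a subset of $\ell_1^d$ acted on by sign changes.

**Example 4.3** (Molecules and graphs)**.** Theorem 4.1 covers any compact invariant set of configurations in $\mathbb R^{3\times M}$, with the Frobenius norm and $\mathcal G=\mathrm{SO}(3)\times S_M$. It also covers any isomorphism-closed family of graphs on $M$ vertices, with the edit or cut distance between adjacency matrices. In each case one canonical form is as small as the orbit space at all scales, up to the factor of 8.

## 5 LEARNING WITH FIXED REPRESENTATIVES

In practice a rule such as sorting is defined on a large ambient space, and the data occupy a small unknown subset of it. An invariant model benefits from the smallness of that subset automatically. The next quantity measures whether a cross-section does too.

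**Definition 5.1** (Overhead)**.** For $c\ge1$, the *overhead* of $\pi$ is
$$K_\pi(c)=\sup_{\emptyset\ne A\subseteq\mathcal X,\ r>0}\ \frac{\mathtt{Pack}(A,\rho_\pi,cr)}{\mathtt{Pack}(A,\rho_{\mathcal G},r)}.$$

**Theorem 5.2.** Let $\mathcal X$ be the unit ball of a $d$-dimensional normed space on which $\mathcal G$ acts by linear isometries. For every $c\ge200$ there is a projection with
$$\log K_\pi(c)\le 147\,d/c+O(\log c\,\log 2d).$$

The first term cannot be improved beyond its constant.

**Theorem 5.3.** Let $\mathcal X$ be the unit ball of point clouds in $\mathbb R^{k\times M}$, with $k,M\ge2$. For every projection and every $c\ge1$,
$$K_\pi(c)\ge2^{M/(54c)}$$
in the max norm, and $\log K_\pi(c)=\Omega\big(M/(c^2\log 2c)\big)$ in the Frobenius norm.

Sverdlov et al. (2026) showed that lexicographic sorting behaves badly on suitable subsets, and that sorting along a Hilbert curve has small covering numbers on the whole cube. Theorem 5.3 says that every ordering has bad subsets, the Hilbert ordering included.

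The cause is that a large cloud has many parts, each with its own discontinuity. To isolate this effect, let $\mathcal G^s$ act coordinatewise on $\mathcal X^s$ with the metric $\max_i\rho(x_i,x_i')$.

**Theorem 5.4.** Let $\mathcal X$ be geodesic, for instance a ball in a normed space, and let $c\ge1$.

1. If $\mathcal X$ has a $c$-Lipschitz projection, then each $\mathcal X^s$ has a projection with $K_\pi(c)=1$.
2. If not, there is $\kappa>0$ such that, for all $s$, every projection of $\mathcal X^s$ has $K_\pi(c)\ge e^{\kappa s}$. For a random projection, one non-random pair $(A,r)$ witnesses this with probability at least $1-e^{-\kappa s}$.

The projection in part 2 may use all $s$ coordinates when choosing each representative.

**Example 5.5** (Local poses and signs)**.** There is no continuous projection for $\mathrm{SO}(3)$ acting on $\mathbb R^{3\times M}$ when $M\ge3$ (Dym et al., 2024). By homogeneity there is none on the unit ball. Posing $s$ independently rotated objects therefore has overhead exponential in $s$, for every fixed $c$. The same holds for fixing the signs of $s$ vectors in $\mathbb R^k$ with $k\ge2$, because the double cover of the circle has no continuous section.

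## 6 IMPLICATIONS FOR SAMPLE COMPLEXITY

**Corollary 6.1.** In parts 2 and 3, take $\epsilon=1/8$ and $\delta=1/100$.

1. Every action has a projection with $m_\pi(\mathcal X,8\gamma)=O(m_{\mathcal G}(\mathcal X,\gamma))$ for all $\gamma,\epsilon,\delta$.
2. For every $0<c<8$ and every $\Phi$, there is an action on which each projection has $m_\pi(\mathcal X,c\gamma)>\Phi(m_{\mathcal G}(\mathcal X,\gamma))$ for some $\gamma$.
3. Every projection satisfies $\sup_{A,\gamma}m_\pi(A,c\gamma)/m_{\mathcal G}(A,\gamma)=\Theta(K_\pi(c))$.

These lower bounds allow any target in $\mathcal H_\pi$. One might hope that they vanish for simple invariant targets. For the nearest neighbour rule they do not.

**Definition 6.2** (Separated task)**.** A *$c$-separated task* consists of two finite sets $A_0,A_1$ and a distribution giving each of them mass $1/2$. For some $r>0$, each set has $\rho_{\mathcal G}$-diameter at most $r$, and their $\rho_{\mathcal G}$-distance exceeds $cr$. Points of $A_i$ have label $i$.

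When $c\ge1$, the nearest neighbour rule for $\rho_{\mathcal G}$ errs only on a class that it has not seen. Its expected error after $n$ examples is at most $2^{-n}$.

**Theorem 6.3.** In the max norm setting of Theorem 5.3, let $\pi$ be any projection and let $c\geq 1$. Train the canonicalised nearest neighbour rule on $n\ge1$ examples.

1. If $n\le2^{M/(54c)}$, its expected error is at least $1/(4e)$ on some $c$-separated task.
2. Its expected error is at most $2K_\pi(c)/(n+1)$ on every $c$-separated task.

Fix $k$ and let $200\le c\le M/\log^2M$. By Theorems 5.2 and 6.3, the best ordering of point clouds needs
$$n=\exp\big(\Theta_k(M/c)\big)$$
examples for this rule to reach expected error $1/20$ on all $c$-separated tasks. The invariant rule needs five.

## 7 RELATED WORK

Our setting follows Elesedy (2022), and the closest results are those of Sverdlov et al. (2026) described above. They treat isometric projections, projections with $|\mathcal G|$ partial limits at a point, and two particular orderings. Our upper bounds cover all compact groups and our lower bounds cover all projections.

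**Implementations and Applications** Representatives may be designed (Aslan et al., 2022) or learned (Kaba et al., 2023). Dym et al. (2024) give topological obstructions to choosing them continuously. Theorem 5.4 turns any such obstruction for a linear action into a sample complexity bound for its powers.

**Learning and Generalisation** Sannai et al. (2021) and Tahmasebi & Jegelka (2023) measure the benefit of invariance through the orbit space. Tahmasebi & Jegelka (2025) compare canonicalisation with group averaging and find regimes favouring each. Packing numbers are known to determine the fat-shattering dimension of Lipschitz classes (Gottlieb et al., 2014; Ashlagi et al., 2026). Proposition 3.1 is a regression counterpart, which we use as a tool. Its tail bound follows the argument for monotone rules of Hanneke (2016).

**Metric Geometry** The nested nets of Theorem 4.1 come from hierarchical clustering (Dasgupta & Long, 2005), whose own sharp constants were found by Arutyunova & Röglin (2022). A sharp constant of 8 also arises when removing Steiner points from trees (Gupta, 2001; Chan et al., 2006). A cross-section need not be a hierarchy or a tree, and the main work in Theorem 4.2 is to extract such structure from it. That proof uses a parity construction in the spirit of Cai et al. (1992) and ends with the recurrence for online bidding (Chrobak et al., 2008).

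Lemma C.3 is an orbit space version of the sparse partitions of Filtser (2020, Theorem 10), and the averaging in Theorem 5.3 resembles his Euclidean lower bound. Feige et al. (2007) connected parallel repetition with fundamental domains of the torus. Theorem 5.4 develops that connection for general actions.

## A DISCUSSION OF ASSUMPTIONS

An algorithm that knows the group can compute orbit distances from any representatives. A lower bound for canonicalisation must therefore refer to a hypothesis class, as Corollary 6.1 does, or to an algorithm, as Theorem 6.3 does. Our upper bounds are existence results, and we make no claim about running time.

Two questions about Euclidean norms remain. We only place the constant of Section 4 in $[2\sqrt2,8]$ for orthogonal actions. Also, although the first term of Theorem 5.2 is tight for some orthogonal actions (Appendix B.5), our bounds for point clouds in the Frobenius norm differ in their dependence on $c$.

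Finally, Elesedy (2022, Theorem 5.2) states a sample bound that is logarithmic in the covering number of $\mathcal X$. We do not use it, and it cannot hold as stated, because its proof takes a union over net points where a product is needed. For the uniform distribution on $P$ points at mutual distance 1, with zero labels and $n\le P/2$, the indicator of the unseen points is 1-Lipschitz, has no empirical error and has risk at least $1/2$.

## B PROOFS

We use four published results.

- **Selection** (Federer & Morse, 1943). A continuous surjection between compact metrisable spaces has a Borel right inverse.
- **Sunflowers** (Erdős & Rado, 1960). Among more than $t!(p-1)^t$ distinct sets of size at most $t$, there are $p$ whose pairwise intersections all equal one set, called the kernel.
- **Local lemma** (Alon & Spencer, 2016). Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but $D$ others. If $ep(D+1)\le1$, then with positive probability none occurs.
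- **Parallel repetition** (Raz, 1998). If a finite two-player one-round game has value below 1, there is $a>0$ such that its $s$-fold parallel repetition has value at most $e^{-as}$ for all $s$.

### B.1 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* If the diameter is at most $\gamma$, predict the first label everywhere. Otherwise let $P=\mathtt{Pack}(A,\rho_*,2\gamma)$.

For the upper bound, collect the labels of the training inputs within $\rho_*$-distance $2\gamma$ of $x$. Predict the midpoint of the largest and the smallest, or $0$ if there are none. Suppose one of these labels is at least $f(x)$ and one is at most $f(x)$. Then the largest lies in $[f(x),f(x)+2\gamma]$ and the smallest in $[f(x)-2\gamma,f(x)]$, so the error is at most $\gamma$. Lemma C.1, applied to $f$ and $-f$, shows that $n\ge16(P+\log(2/\delta))/\epsilon$ examples suffice.

For the lower bound, take $x_0,x_1\in A$ more than $\gamma$ apart, with masses $1-2\epsilon$ and $2\epsilon$. The targets $\pm\rho_*(x_0,\cdot)$ agree at $x_0$, and no prediction at $x_1$ is accurate for both. This forces $(1-2\epsilon)^n\le2\delta$, so $n=\Omega(\log(1/\delta)/\epsilon)$.

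If $P\ge2$, take a largest $2\gamma$-packing and let $2\gamma'>2\gamma$ be its least distance. Every labelling of it by $\pm\gamma'$ extends to a member of the class, and an accurate prediction has the correct sign. Learning all binary labellings of $P$ points requires $\Omega(P/\epsilon)$ examples (Ehrenfeucht et al., 1989). □

*Proof of Proposition 3.2.* Selection for the map $(g,z)\mapsto(gz,z)$, onto its image, gives a Borel choice of $g_x$. The prediction is $g_xf(\pi(X_i))$ and the truth is $g_xf(\pi(x))$, so the error is at most $\rho_\pi(x,X_i)$. Apply Lemma C.1 with a constant function and $r=\gamma$. □

### B.2 Proof of Theorem 4.1

**Theorem** (Theorem 4.1)**.** Some projection has $\mathtt{Pack}(\mathcal X,\rho_\pi,8r)\le\mathtt{Pack}(\mathcal X,\rho_{\mathcal G},r)$ for all $r>0$.

*Proof.* We build nested sets $N_j\subseteq\mathcal X$, for $j\in\mathbb Z$, such that $N_j$ is a maximal $2^{-j}$-packing for $\rho_{\mathcal G}$. Choose $j_0$ with $2^{-j_0}\ge\operatorname{diam}\mathcal X$, and let $N_j$ be one fixed point for $j\le j_0$. Given $N_j$, extend it to a maximal $2^{-j-1}$-packing. By maximality of $N_j$, each new point can be moved along its orbit to lie within $\rho$-distance $2^{-j}$ of $N_j$. Doing so changes no orbit distance, and defines $N_{j+1}$.

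Let $F$ be the closure of $\bigcup_jN_j$. For each $x$, the continuous function $\rho_{\mathcal G}(x,\cdot)$ has infimum zero on the compact set $F$, so $F$ meets every orbit. Selection for $F\to\mathcal X/\mathcal G$ gives a projection with $\mathcal X_\pi\subseteq F$.

Given $r$, choose $j$ with $r\le2^{-j}<2r$. Then $|N_j|\le\mathtt{Pack}(\mathcal X,\rho_{\mathcal G},r)$. Every point of $F$ is within $\sum_{i\ge j}2^{-i}<4r$ of $N_j$, and a ball of radius $4r$ holds at most one point of an $8r$-packing. □

### B.3 Proof of Theorem 4.2

**Theorem** (Theorem 4.2)**.** For $0<c<8$ and any $\Phi$, there is a finite action, of either stated type, on which no projection has $\mathtt{Pack}(\mathcal X,\rho_\pi,cr)\le\Phi(\mathtt{Pack}(\mathcal X,\rho_{\mathcal G},r))$ for all $r$.

*Proof.* We may assume $c\ge2$ and $\Phi\ge1$. Choose, in order:

- $\theta>1$ with $\lambda:=c\theta/2<4$;
- an integer $R_0\ge2$ with $\lambda(\lambda/4)^{R_0-2}\le1$;
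- an integer $J$ with $\theta^{J-1}>4^{R_0}$.

Put $r_j=\theta^{-j}$ and $t=\lceil c\theta^{J-1}\rceil$. For $j=1,\dots,J$ define recursively
$$K_j=\Phi(b_1\cdots b_{j-1}),\qquad L_j=K_1\,t!\,(K_j+1)^t,\qquad b_j=2tL_j+K_1+1.$$

*The action.* Take the complete graph on $W=\prod_{j=1}^J\{1,\dots,b_j\}$. Give the edge $vv'$ the weight $w(vv')=r_j$, where $j$ is the first coordinate in which $v$ and $v'$ differ. Fix $o\in W$. Let $\mathcal X$ consist of the edge sets whose set of odd-degree vertices is $\{o\}\triangle\{v\}$ for some $v\in W$, and let $\rho(x,x')=w(x\triangle x')$. The group $\mathcal G$ of edge sets with all degrees even acts freely and isometrically by symmetric difference. The orbits are indexed by $v$.

If $x,x'$ lie in orbits $v\ne v'$, then $x\triangle x'$ contains a path from $v$ to $v'$. Some edge of that path has weight at least $w(vv')$, and the single edge $vv'$ is a possible difference. So the orbit distance is $w(vv')$, and
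$$\mathtt{Pack}(\mathcal X,\rho_{\mathcal G},r_j)=b_1\cdots b_{j-1}.$$

Suppose for a contradiction that there are representatives $(x_v)_{v\in W}$ whose $cr_j$-packing number is at most $K_j$ for every $j\le J$. Let $O\subseteq W$ index a maximal $cr_1$-packing of them, so $|O|\le K_1$. For each $v$ choose $u(v)\in O$ such that $y_v=x_v\triangle x_{u(v)}$ has weight at most $cr_1$. Each $y_v$ has at most $t$ edges.

*Step 1: few edges matter at each scale.* We claim that for each $j$ there is a set $E_j$ of at most $tL_j$ edges with
$$w(y_v\setminus E_j)\le cr_j/2\quad\text{for all }v.\tag{1}$$
Start with the empty set, and while some $y_v$ violates (1), add all its edges. The sets added are distinct. If there are more than $L_j$ of them, then more than $t!(K_j+1)^t$ share a value of $u(v)$, and $K_j+2$ of those form a sunflower.

The kernel lies in the member that was added first. Each of the other $K_j+1$ members therefore has weight more than $cr_j/2$ outside the kernel. Any two of them satisfy $\rho(x_v,x_{v'})=w(y_v\triangle y_{v'})>cr_j$. This contradicts the packing bound and proves the claim.

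*Step 2: a vertex that avoids these edges.* By the choice of $b_j$, there is $v\in W$ such that, for each $j$, the symbol $v_j$ is not the $j$th coordinate of any vertex of $O$ or of any endpoint of an edge in $E_j$. The set $y_v$ contains a simple path from $v$ to $u(v)$, and these two vertices differ in their first coordinate.

Fix $j$. Follow the path until it first reaches a vertex differing from $v$ in one of the first $j$ coordinates. Every edge used has an endpoint with $j$th coordinate $v_j$, so it lies outside $E_j$. By (1),
$$\text{some initial segment has weight at most }cr_j/2\text{ and contains an edge of weight at least }r_j.\tag{2}$$

*Step 3: no path satisfies (2) for all $j$.* Let $a_1<\dots<a_R=r_1$ be the weights of the edges that are heavier than all their predecessors on the path. Put $S_l=a_1+\dots+a_l$ and $S_0=0$. Taking $j=J$ in (2) gives $S_1\le4r_J$.

For $l<R$ we have $a_l=r_{j+1}$ for some $j\geq1$, and the first edge of weight at least $r_j$ is the one recorded as $a_{l+1}$. So (2) gives
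$$S_{l+1}\le cr_j/2=\lambda a_l=\lambda(S_l-S_{l-1}).$$
The ratios $q_l=S_l/S_{l-1}$, for $2\le l\le R$, exceed 1. They satisfy $q_2\le\lambda$ and
$$q_{l+1}\le\lambda(1-1/q_l)\le(\lambda/4)\,q_l.$$
Hence $R<R_0$. But then $r_1\le S_R\le\lambda^{R-1}S_1\le4^{R_0}r_J$, contrary to the choice of $J$.

*Realisations.* Send $x$ to the vector whose coordinate $e$ is $-w(e)/2$ if $e\in x$ and $w(e)/2$ otherwise. This is an isometry into $\ell_1^d$, and $\mathcal G$ acts by sign changes. Using $\pm\sqrt{w(e)}/2$ gives Euclidean distances $\sqrt\rho$, which yields the bound $2\sqrt2$ of Appendix A.

For point clouds, embed $\mathcal X$ isometrically in the max norm by $x\mapsto(\rho(x,z))_{z\in\mathcal X}$. Let $\mathcal X'$ consist of the matrices whose $M=|\mathcal G|$ columns list an embedded orbit in some order. Every matching between two orbits costs at least their orbit distance. Matching $gx$ with $gx'$, for a closest pair $x,x'$, attains it. Thus $\mathcal X'/S_M$ is isometric to $\mathcal X/\mathcal G$. The first columns of a cross-section of $\mathcal X'$ form a cross-section of $\mathcal X$ whose distances are no larger, so the lower bound transfers. □

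### B.4 Proof of Theorem 5.2

**Theorem** (Theorem 5.2)**.** For a linear isometric action on a $d$-dimensional unit ball and $c\ge200$, some projection has $\log K_\pi(c)\le147d/c+O(\log c\log2d)$.

We round each orbit at every dyadic scale and align the successive roundings. The roundings are arranged so that the last $O(\log c)$ of them determine all the coarser ones.

*Proof.* Let $T=\lceil2\log_2c\rceil$. For $j\ge0$ let $q_j:Z\to C_j$ be the map of Lemma C.3 at scale $2^{-j}$, where $C_j$ is its finite range. An *address* of an orbit $x\in\mathcal X/\mathcal G$ is a sequence $b\in\prod_jC_j$ such that, for all $j$,
$$\rho_{\mathcal G}(b_j,x)\le2^{1-j}\qquad\text{and}\qquad b_j=q_j(b_{j+T}).$$
The first condition puts each $b_j$ in $Z$.

Addresses exist. Given $l$, set $b_j=q_j(x)$ for $j>l$, and $b_j=q_j(b_{j+T})$ for $j=l,l-1,\dots,0$. The first condition holds by downward induction, since $2^{-j}+2^{1-j-T}\le2^{1-j}$. A limit point as $l\to\infty$ satisfies both conditions. The pairs $(x,b)$ form a compact set, so selection assigns addresses in a Borel way.

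To each finite sequence $(b_0,\dots,b_j)$ attach a point of the orbit $b_j$. Choose it arbitrarily if $j=0$, and otherwise nearest to the point attached to $(b_0,\dots,b_{j-1})$. Along an address, the step from $j$ to $j+1$ has length at most $3\cdot2^{-j}$. The points therefore converge to a point $\pi(x)$ of the orbit $x$, which lies within $6\cdot2^{-j}$ of the $j$th point. This defines a projection. Orbits whose addresses share the prefix $(b_0,\dots,b_j)$ are within $\rho_\pi$-distance $12\cdot2^{-j}$.

We now split any ball $B(z,r)$ of $\mathcal X/\mathcal G$ into few sets of $\rho_\pi$-diameter at most $cr$. One set suffices if $cr\ge2$. Otherwise choose $j\geq 0$ with $12\cdot2^{-j}\le cr<24\cdot2^{-j}$, and split according to the prefix $(b_0,\dots,b_j)$.

This prefix is determined by its last $\min(T,j+1)$ entries. For $x\in B(z,r)$ and $l\le j$ we have $b_{l+T}\in B(z,\eta_l2^{-l})$, where
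$$\eta_l=r2^l+2^{1-T}\le\frac{24\cdot2^{l-j}}{c}+\frac2{c^2}\le\frac14.$$
By Lemma C.3, the entry $b_l$ takes at most $6\tau e^{3d\eta_l}$ values. Over the determining entries, $\sum\eta_l\le48/c+2T/c^2\le49/c$. So there are at most $K=(6\tau)^Te^{147d/c}$ prefixes.

Any $A$ is covered by $\mathtt{Pack}(A,\rho_{\mathcal G},r)$ balls of $\rho_{\mathcal G}$-radius $r$, so $K_\pi(c)\le K$. Finally, $\log6\tau=O(\log2d)$. □

### B.5 Proof of Theorem 5.3

**Theorem** (Theorem 5.3)**.** Every projection of point clouds has $K_\pi(c)\ge2^{M/(54c)}$ in the max norm and $\log K_\pi(c)=\Omega(M/(c^2\log2c))$ in the Frobenius norm.

*Proof.* Overhead is unchanged by scaling, so enlarge the ball to contain the clouds below. Let $s=\lfloor M/2\rfloor$ and let $N\ge16$ be even. Let $p(t)$, for $t\in\mathbb Z_N$, be equally spaced consecutive points on the boundary of $[-1,1]^2\subseteq\mathbb R^k$. Then
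$$\|p(t)\|_\infty=1,\qquad p(t+N/2)=-p(t),\qquad\|p(t+1)-p(t)\|_2\le8/N.$$
For $t\in\mathbb Z_N^s$, let the cloud $x(t)$ have the $s$ pairs of columns $10ie_1\pm p(t_i)$, for $1\le i\le s$, and a zero column if $M$ is odd. Adding $(N/2)\sigma$ to $t$, where $\sigma\in\{0,1\}^s$, does not change the orbit.

Let $D$ be the set of $t$ such that, in $\pi(x(t))$, the column $10ie_1+p(t_i)$ precedes $10ie_1-p(t_i)$ for every $i$. Exactly one of the $2^s$ translates $t+(N/2)\sigma$ lies in $D$, so $D$ has density $2^{-s}$. By Lemma C.4, the set $D-\{0,1\}^s$ has density at least $2^{-s+s/N}$. Averaging over $z\in\mathbb Z_N^s$ gives one $z$, a set $\Sigma\subseteq\{0,1\}^s$ with $|\Sigma|\ge2^{s/N}$, and points
$$t^\sigma\in D\cap\big(z+(N/2)\sigma+\{0,1\}^s\big),\qquad\sigma\in\Sigma.$$
Put $x_\sigma=x(t^\sigma)$. These clouds have $\rho_{\mathcal G}$-diameter at most $8/N$ in the max norm, and at most $8\sqrt{2s}/N$ in the Frobenius norm.

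Suppose $\sigma_i\ne\sigma_i'$, and consider the two positions holding pair $i$ in $\pi(x_\sigma)$. If they also hold pair $i$ in $\pi(x_{\sigma'})$, the columns in the earlier position differ by
$$\|p(t_i^\sigma)-p(t_i^{\sigma'})\|_\infty\ge2-8/N\ge3/2.$$
If not, the columns in one of the two positions differ by at least 8. Different $i$ use different positions. Thus $\pi(x_\sigma)$ and $\pi(x_{\sigma'})$ differ by at least $3/2$ in at least $d_H(\sigma,\sigma')$ columns, where $d_H$ is Hamming distance.

For the max norm, take $N$ even with $16c\le N\le18c$, and $r=8/N$. Then $cr\le1/2$, so $K_\pi(c)\ge2^{s/N}\ge2^{M/(54c)}$.

For the Frobenius norm, let $\beta<1/2$ have binary entropy $1/(2N)$, so $\beta=\Theta(1/(N\log N))$. A Hamming ball of radius $\beta s$ has at most $2^{s/(2N)}$ points. Hence $\Sigma$ contains at least $2^{s/(2N)}$ vectors at mutual distance more than $\beta s$. Their clouds have $\rho_\pi$-distances above $\frac32\sqrt{\beta s}$. This is at least $8c\sqrt{2s}/N$ once $\beta N^2\ge57c^2$, which holds for some even $N=O(c^2\log2c)$. □

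The same argument makes the first term of Theorem 5.2 tight in Euclidean space. For large $s$, the Gilbert–Varshamov bound gives a binary linear code $\mathcal G$ of length $s$, rate at least $1/2$ and distance at least $s/10$. Let it act on $(\mathbb R^2)^s$ by negating blocks, put $x(t)=(p(t_i))_i$, and let $D=\{t:x(t)\in\mathcal X_\pi\}$, which has density $1/|\mathcal G|$. Averaging gives $|\mathcal G|^{1/N}$ representatives with $\rho_{\mathcal G}$-diameter at most $8\sqrt s/N$ and mutual distances at least $\frac32\sqrt{s/10}$. Taking $N=\Theta(c)$ yields $\log K_\pi(c)=\Omega(s/c)$.

### B.6 Proof of Theorem 5.4

**Theorem** (Theorem 5.4)**.** If a geodesic space $\mathcal X$ has a $c$-Lipschitz projection, its powers admit overhead 1. Otherwise all projections of $\mathcal X^s$, including random ones, have overhead at least $e^{\kappa s}$.

*Proof.* A $c$-Lipschitz projection is invariant, so it satisfies $\rho_\pi\le c\rho_{\mathcal G}$. Applying it in each coordinate proves part 1.

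For part 2, let $\mathcal S$ be the product of all orbits. This is the compact space of all choices of representatives, measurable or not. Call $(\phi,\phi')\in\mathcal S^2$ *$r$-good* if
$$\rho(\phi(q),\phi'(q'))\le cr\quad\text{whenever }\rho_{\mathcal G}(q,q')\le r.$$
Since $\mathcal X$ is geodesic, any orbits $q,q'$ are joined by an even number of steps of length at most $r$, using at most $\rho_{\mathcal G}(q,q')/r+2$ steps. Alternating $\phi$ and $\phi'$ along them shows that a good pair has
$$\rho(\phi(q),\phi(q'))\le c\rho_{\mathcal G}(q,q')+2cr.$$
If good pairs existed for all $r$, a cluster point as $r\to0$ would give a $c$-Lipschitz projection. So there is an $r$ with no good pair. By compactness, there are a finite set $F$ of orbits and $\eta>0$ such that every $(\phi,\phi')$ has $\rho(\phi(q),\phi'(q'))>cr+\eta$ for some $(q,q')$ in
$$\mathcal E=\{(q,q')\in F^2:\rho_{\mathcal G}(q,q')\le r\}.$$

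Fix a finite $\eta/2$-cover inside each orbit of $F$, and consider the following game. The referee draws a uniform pair from $\mathcal E$ and sends each player an independent uniform entry of it. Each player names a point in the cover of the orbit received. They win if their points are within $cr+\eta$. Every element of $\mathcal E$ is asked with positive probability, so the value is below 1. Choose $\kappa>0$ such that the $s$-fold repetition has value at most $e^{-3\kappa s}$.

Draw $s$ independent uniform pairs from $\mathcal E$. Given these, draw $\lceil e^{\kappa s}\rceil$ orbits of $\mathcal X^s$, taking the $i$th coordinate of each to be an independent uniform entry of the $i$th pair. These orbits have $\rho_{\mathcal G}$-diameter at most $r$, and any two are distributed as the questions of the repeated game.

A projection $\pi$ of $\mathcal X^s$ gives a strategy: apply $\pi$ and round each coordinate to the cover. This wins every round whenever the two questions are within $\rho_\pi$-distance $cr$. That event therefore has probability at most $e^{-3\kappa s}$. There are at most $e^{2\kappa s}$ pairs of drawn orbits, so with probability at least $1-e^{-\kappa s}>0$ they are distinct and form a $cr$-packing for $\rho_\pi$.

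The law of the drawn orbits does not depend on $\pi$. Averaging over a random $\pi$ and fixing the best draw proves the last assertion. □

### B.7 Proofs of Corollary 6.1 and Theorem 6.3

*Proof of Corollary 6.1.* If the $\rho_{\mathcal G}$-diameter of $\mathcal X$ exceeds $\gamma$, part 1 follows from Proposition 3.1 and Theorem 4.1 with $r=2\gamma$. Otherwise Theorem 4.1 with $r=\gamma$ bounds the $\rho_\pi$-diameter by $8\gamma$, and both complexities equal 1.

At the stated $\epsilon$ and $\delta$, there is an integer $C$ such that $m_*(A,\gamma)$ is always within a factor $C$ of $\mathtt{Pack}(A,\rho_*,2\gamma)$. Part 2 is Theorem 4.2 for the function $P\mapsto C\max_{i\le CP}\Phi(i)$. Part 3 follows because finite sets $A$ suffice in Definition 5.1. □

*Proof of Theorem 6.3.* For part 1, use the max norm construction of Appendix B.5, and let $x(t;\lambda)$ be the cloud with $p$ replaced by $\lambda p$. For each $\lambda\in\{1,N^{-1},N^{-2},\dots\}$, record the function sending $t$ to the column permutation that $\pi$ applies to $x(t;\lambda)$. There are finitely many such functions, so two values $\lambda$ and $\lambda'\le\lambda/N$ give the same one.

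Run the construction at $\lambda$ and keep $n$ elements of $\Sigma$. Let $A_0$ consist of the clouds $x_\sigma=x(t^\sigma;\lambda)$, and $A_1$ of the clouds $x'_\sigma=x(t^\sigma;\lambda')$. Use the uniform distribution on their union.

Both sets have $\rho_{\mathcal G}$-diameter at most $r=8\lambda/N$. Each paired column of a cloud in $A_0$ is at distance $\lambda$ from $\{10ie_1:0\le i\le s\}$, while every column of a cloud in $A_1$ is within $\lambda'$ of that set. The orbit distance between the classes is therefore at least $\lambda-\lambda'>\lambda/2\ge cr$, so the task is $c$-separated.

After canonicalisation,
$$\rho_\pi(x_\sigma,x'_\sigma)=\lambda-\lambda',\qquad\rho_\pi(x_\sigma,x_{\sigma'})\ge3\lambda/2\quad(\sigma\ne\sigma').$$
So $x_\sigma$ is misclassified whenever the sample contains $x'_\sigma$ but not $x_\sigma$. This has probability at least $n\cdot\frac1{2n}(1-\frac1n)^{n-1}\ge\frac1{2e}$. Since $A_0$ has mass $1/2$, part 1 follows.

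For part 2, the rule is correct whenever a training input lies within $\rho_\pi$-distance $cr$, because $\rho_{\mathcal G}\le\rho_\pi$. Among $n+1$ examples, those with no other example that close form a $cr$-packing. It has at most $K_\pi(c)$ points in each class. Exchangeability gives the bound. □

## C ADDITIONAL RESULTS

### C.1 Concentration of Measure

**Lemma C.1.** Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$ on $A$, let $f$ be a real Borel function, and let $P=\mathtt{Pack}(A,\rho_*,r)$. Let $U_t$ be the set of $x\in A$ for which no $i\le t$ has both $\rho_*(x,X_i)\le r$ and $f(X_i)\ge f(x)$. Then
$$\mathbb P(\mu(U_n)>\epsilon)\le e^{P-n\epsilon/8}.$$

*Proof.* Put $I_t=\mathbb 1\{X_t\in U_{t-1}\}$ and $p_t=\mu(U_{t-1})$. All sums are over $n/2<t\le n$.

Among $t$ points, those that would give $I_t=1$ if placed last form an $r$-packing. Indeed, of two points within distance $r$, one has a value no larger than the other. So, given the multiset $\{X_1,\dots,X_t\}$ and the later examples, $I_t=1$ has probability at most $P/t$. This information determines $I_{t+1},\dots,I_n$. Conditioning successively, and using $\sum1/t\le1$, gives
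$$\mathbb E\,e^{\sum I_t}\le\prod_t\big(1+(e-1)P/t\big)\le e^{2P}.$$
In the forward direction, $\mathbb E[e^{-I_t}\mid X_1,\dots,X_{t-1}]\le e^{-p_t/2}$, so $\mathbb E\,e^{\sum(p_t/2-I_t)}\le1$. Cauchy–Schwarz yields $\mathbb E\,e^{\sum p_t/4}\le e^P$. The sets $U_t$ decrease, so $\sum p_t\ge n\mu(U_n)/2$. Apply Markov's inequality. □

### C.2 Rounding in Orbit Spaces

Let $V$ be a $d$-dimensional normed space with unit ball $B$. The first lemma is the volume inequality of Kneser (1951), for a general norm.

**Lemma C.2.** For compact non-empty $S\subseteq V$ and $0<a\le b$, we have $\mathrm{vol}(S+bB)\le(b/a)^d\,\mathrm{vol}(S+aB)$.

*Proof.* For finite $S$, assign each point of $V$ to its nearest point of $S$, breaking ties by a fixed order. By the triangle inequality, each cell is star-shaped about its centre. Shrinking each cell about its centre by the factor $a/b$ maps $S+bB$ injectively into $S+aB$, and multiplies volume by $(a/b)^d$. For compact $S$, apply this to a finite $\eta$-dense subset with $b+\eta$ in place of $b$, and let $\eta\to0$. □

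**Lemma C.3.** Let $\mathcal G$ act on $V$ by linear isometries, let $Z=3B/\mathcal G$, and put $\tau=\log(2ed(33d)^d)$. For each $u>0$ there is a map $q:Z\to V/\mathcal G$ with finite range such that, for all $z\in Z$ and $0\le\eta\le1/4$,
$$\rho_{\mathcal G}(z,q(z))\le u,\qquad|q(Z\cap B(z,\eta u))|\le6\tau e^{3d\eta}.$$

*Proof.* Let $\nu$ be the image of Lebesgue measure on $V/\mathcal G$. Let points arrive according to a Poisson process on $V/\mathcal G\times[0,\infty)$ with intensity $\nu\otimes\mathrm dt$. Define $q(y)$ as the first arrival in $B(y,u)$. Since $Z$ is compact, this is almost surely defined on all of $Z$ and has finite range.

Let $\mathcal N$ be a maximal $u/(4d)$-packing of $Z$. Take $z\in\mathcal N$ and $a=iu/(4d)$, where $1\le i\le2d$. For $y\in B(z,a)$,
$$B(z,u-a)\subseteq B(y,u)\subseteq B(z,u+a).$$
So the values of $q$ on $Z\cap B(z,a)$ are among the arrivals in $B(z,u+a)$, up to and including the first one in $B(z,u-a)$. Their number is geometric. By Lemma C.2 applied to the orbit $z$, its success probability is at least
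$$\left(\frac{u-a}{u+a}\right)^d\ge e^{-3da/u},$$
where we used $a\le u/2$. The event that this number exceeds $1+\tau e^{3da/u}$ has probability at most $e^{-\tau}$.

This event is independent of all those with centres more than $4u$ from $z$. The centres within $4u$ lift to a $u/(4d)$-packing of a ball of radius $4u$ in $V$, so there are at most $(33d)^d$ of them. Each carries $2d$ events. By the local lemma, there is an outcome in which no event occurs.

Finally, a ball of radius $\eta u$ centred in $Z$ lies in one of the balls $B(z,a)$ with $a/u\le\eta+1/(2d)$. On it, $q$ takes at most $1+\tau e^{3d\eta+3/2}\le6\tau e^{3d\eta}$ values. □

### C.3 Expansion in the Discrete Torus

**Lemma C.4.** Let $N\geq2$, let $\mu$ be the uniform measure on $\mathbb Z_N^s$, and put $\alpha=1-1/N$. Every $D\subseteq\mathbb Z_N^s$ satisfies $\mu(D-\{0,1\}^s)\ge\mu(D)^\alpha$.

*Proof.* For $f\ge0$ on $\mathbb Z_N$ and uniform $t$,
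$$\begin{aligned}
\mathbb E\max(f(t),f(t+1))&=\mathbb Ef+\tfrac12\mathbb E|f(t+1)-f(t)|\\
&\ge\mathbb Ef+(\max f-\min f)/N\\
&\ge\alpha\,\mathbb Ef+(1-\alpha)\max f\\
&\ge(\mathbb Ef)^\alpha(\max f)^{1-\alpha}\ \ge\ (\mathbb Ef^{1/\alpha})^\alpha.
\end{aligned}$$
Now induct on $s$, the case $s=0$ being trivial. Let $D_t$ be the slice of $D$ with last coordinate $t$, and put $f(t)=\mu(D_t)^\alpha$. The slice of $D-\{0,1\}^s$ at $t$ contains both $D_t-\{0,1\}^{s-1}$ and $D_{t+1}-\{0,1\}^{s-1}$. Its density is therefore at least $\max(f(t),f(t+1))$. Averaging over $t$ and applying the display completes the induction. □
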